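# A Complete Graphical Criterion for Certifying Counterfactual Invariance by Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual invariance (CI) cannot be checked on observational data, so predictors are trained to satisfy a conditional independence instead. Quinzan et al. (2024) proved that one such independence implies CI, given a valid adjustment set, a context closed under parents, and mechanisms that are injective in their noise. We replace these assumptions with a graphical criterion that is necessary and sufficient. It applies to every independence whose conditioning variables are inputs of the predictor or ancestors of the context. It allows hidden confounders and can be checked in polynomial time. Injectivity plays no role: it is not needed when the criterion holds, and it does not help when the criterion fails. We also bound the violation of CI when the independence holds only approximately.

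## 1 Introduction

Many requirements on a predictor say that some attribute should not matter. A credit score should not respond to the applicant's gender, and an image classifier should not respond to the background. Removing the attribute from the inputs is rarely enough, because other inputs depend on it. Counterfactual invariance therefore asks what the prediction would have been, had the attribute and all its consequences been different (Kusner et al., 2017; Veitch et al., 2021).

Such counterfactuals are never observed. A common strategy is to penalize a conditional dependence that can be estimated, and to rely on a theorem that turns the resulting independence into invariance. Faithfulness is not available for this purpose, since training is designed to create an independence that the graph does not imply.

We determine when this strategy is valid. To state the question and compare it with earlier answers, we first fix the setting.

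## 2 Problem setting and related work

### 2.1 Preliminaries and terminology

**Definition 2.1 (Structural causal model).** An SCM on a finite DAG $\mathcal G$ with node set $V$ consists of equations $v=f_v(\mathrm{pa}(v),U_v)$ for $v\in V$, with independent noises $U_v$. Variables take values in standard Borel spaces. Hidden confounders are ordinary nodes of $\mathcal G$.

**Counterfactuals.** For $A\subseteq V$, we write $v_a$ for the value of $v$ when the equations of $A$ are replaced by $A=a$ and all noises are kept. We call $v$ the *factual* value and $v_a$ the *counterfactual* value. The ancestors $\mathrm{an}(C)$ and descendants $\mathrm{de}(C)$ of a set $C$ include $C$. We put $\mathrm{fa}(C)=C\cup\mathrm{pa}(C)$.

**Predictors in SCMs.** A predictor with inputs $X\subseteq V$ is a variable $\hat Y=f(X,U_{\hat Y})$ with independent, possibly trivial, noise. We add $\hat Y$ to $\mathcal G$ as a childless node with parents $X$. We study constraints
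$$\hat Y\perp\!\!\!\perp B\mid S$$
with disjoint $B,S\subseteq V$, and write $T=B\cup S$ throughout.

**Definition 2.2 (Positivity).** Fix probability measures $\mu_v$ for $v\in T\cup A$. Write $\mu_J$ for their product over $J$, and $\mu=\mu_T$. An SCM is *positive* if:

- **(P1)** for each $v\in T$ and each parent value $x$, the variable $f_v(x,U_v)$ has a density $p_v(\cdot\mid x)$ with respect to $\mu_v$;
- **(P2)** the density of $T$ is positive $\mu$-almost everywhere.

For finite variables we take $\mu_v$ uniform, so positivity says that every value of $T$ can occur. Some overlap condition of this kind is unavoidable, and adjustment arguments use one implicitly. Indeed, if $A$ is a copy of its parent $S$, then $\hat Y=A$ satisfies $\hat Y\perp\!\!\!\perp A\mid S$.

**Definition 2.3 (Counterfactual invariance; Quinzan et al., 2024).** Let $A,W\subseteq V$, possibly overlapping. The predictor $\hat Y$ is *CI in $A$ with respect to the context $W$* if the conditional law of $\hat Y_a$ given the factual $W$ is the same for $\mu_A$-almost all $a$.

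For finite $A$ this means all $a$. For continuous $A$, null sets must be excluded, because a predictor can be changed on them without affecting the observational law.

**Adjustment sets.** A path from $Z$ to $\hat Y$ is *proper* if only its first node lies in $Z$. It is *causal* if it is directed towards $\hat Y$. Let $P$ be the set of nodes outside $Z$ on proper causal paths. Following Shpitser et al. (2010), $S$ is a *valid adjustment set* for $(Z,\hat Y)$ if:

1. no directed path avoiding $Z$, possibly of length zero, leads from $P$ to $S$;
2. $S$ blocks every proper non-causal path from $Z$ to $\hat Y$.

### 2.2 Related work and contributions

Our starting point is Theorem 3.2 of Quinzan et al. (2024). It states that $\hat Y\perp\!\!\!\perp A\cup W\mid S$ implies CI in $A$ with respect to $W$ under three assumptions:

- **(Q1)** $S$ is a valid adjustment set for $(A\cup W,\hat Y)$;
- **(Q2)** $\mathrm{pa}(W\setminus A)\subseteq A\cup W$;
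- **(Q3)** every mechanism in $W\setminus A$ is injective in its noise.

As in their proof, we take the outcome in (Q1) to be the predictor. As in their examples, $S$ may overlap $W$ in non-descendants of $A$.

Veitch et al. (2021) derive independences that are necessary for an almost sure version of CI. Fawkes and Evans (2023) show that independences do not imply that version. For the distributional version they prove sufficiency when the context consists of $A$ and a valid adjustment set (their Lemma A.3). They also give counterexamples when the context contains a mediator that is a parent of the outcome. Generali Lince et al. (2026) prove an equivalence with conditional demographic parity in one fixed graph, for counterfactuals with resampled noise. Related questions without cross-world conditioning appear in the g-null theorem of Robins (1986) and in the study by Drton et al. (2024) of Gaussian DAG models with one added independence. We know of no earlier necessary and sufficient criterion for the implication considered here.

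Several of our tools come from causal identification. We use the factorization and pruning of Tian and Pearl (2002). Our condition (C1) adapts the consistency of counterfactual factors (Shpitser and Pearl, 2007; Correa et al., 2021), and (C3) excludes a hedge (Shpitser and Pearl, 2006). Identifiability itself is neither necessary nor sufficient for our problem, as Section 3.2 shows.

**Contributions.** Theorem 3.2 gives the complete criterion, with counterexamples whenever it fails. Corollary 3.3 recovers the theorem of Quinzan et al. with (Q3) deleted, (Q2) weakened, and a stronger conclusion. Theorem 3.4 is a quantitative version.

## 3 Certifying counterfactual invariance

### 3.1 Necessary and sufficient criterion

**Graph terminology.** A *link* is an edge whose tail is not in $T$. A set of nodes is *linked* if it is connected by links between its members, ignoring directions. Define:

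- $F=\mathrm{an}(W)$, the nodes needed to compute the factual context;
- $N$, the nodes with a directed path to $\hat Y$ that contains no node of $A$. These are the nodes needed to compute $\hat Y_a$, and $\hat Y\in N$;
- $\mathcal G^*$, the union of the induced subgraphs $\mathcal G[F]$ and $\mathcal G[N]$;
- $D$, the set of nodes joined to $\hat Y$ by a path of links in $\mathcal G^*$, including $\hat Y$.

For $Z\ni\hat Y$, the *hull* $\langle Z\rangle$ is the largest linked set $C\ni\hat Y$ in which every node has a directed path inside $C$, possibly of length zero, to a node of $Z$. It exists because such sets are closed under unions. Finally, put
$$K=\langle S\cup\{\hat Y\}\rangle,\qquad R=\{v\in K:\ v\text{ has a directed path inside }K\text{ to }\hat Y\}.$$

**Definition 3.1 (Certification criterion).** The criterion holds if:

- **(C1)** $\mathrm{fa}(D\cap F)\cap\mathrm{fa}(D\cap N)\cap\mathrm{de}(A)=\emptyset$;
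- **(C2)** $D\cap W\subseteq T$;
- **(C3)** $\langle D\rangle=D$;
- **(C4)** $R\cap A=\emptyset$ and $\mathrm{fa}(R)\cap S\cap\mathrm{de}(A)=\emptyset$.

Condition (C1) says that $D$ never needs two different values of one variable. Condition (C2) says that the context reveals no variable of $D$ that the constraint ignores. Conditions (C3) and (C4) prevent an effect of $A$ from being concealed, respectively, by confounding and by conditioning on $S$.

**Theorem 3.2.** *Let $A,W,X,B,S\subseteq V$ with $B\cap S=\emptyset$ and $S\subseteq X\cup\mathrm{an}(W)$. Suppose that $\hat Y\in\mathrm{de}(A)$. The following are equivalent.*

1. *In every positive SCM on $\mathcal G$, every predictor with inputs $X$ that satisfies $\hat Y\perp\!\!\!\perp B\mid S$ is CI in $A$ with respect to $W$.*
2. *The certification criterion holds.*

*When they hold, every such predictor satisfies, for almost all $a$,*
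$$\mathbb P(\hat Y_a\in\cdot\mid W)=\mathbb E\big[\mathbb P(\hat Y\in\cdot\mid S)\,\big|\,W\big].\tag{1}$$
*When the criterion fails, there is a counterexample in which the predictor is deterministic, $V$ has a strictly positive density, and every mechanism of $V$ is bijective in its noise. This last statement needs no restriction on $S$.*

Appendix A proves sufficiency and Appendix B proves necessity. If $\hat Y\notin\mathrm{de}(A)$, every predictor is trivially CI.

**Assumptions.** The restriction on $S$ holds whenever the predictor is allowed to read $S$. It also holds whenever $S\subseteq W$. Thus, for an arbitrary $S$, the theorem decides exactly when the independence certifies CI with respect to $W\cup S$, which in turn implies CI with respect to $W$. Neither $A$ nor $W$ has to be contained in $T$.

**Checking the criterion.** To compute $\langle Z\rangle$, start from $C=V\cup\{\hat Y\}$ and alternate two steps until nothing changes:

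- *Ancestral step:* delete the nodes with no directed path inside $C$ to $Z$.
- *Component step:* keep only the largest linked subset of $C$ containing $\hat Y$.

Neither step deletes a node of $\langle Z\rangle$, and the final set has the defining property of the hull, so it equals $\langle Z\rangle$. The criterion can therefore be checked with $O(|V|)$ graph searches.

For adjustment sets we obtain the following, proved in Appendix C.

**Corollary 3.3.** *Assume (Q1), and assume that no node of $S$ lies on a proper causal path from $A$ to $\hat Y$. The second assumption follows from (Q1) and (Q2). Put $B=(A\cup W)\setminus S$. In every positive SCM, $\hat Y\perp\!\!\!\perp A\cup W\mid S$ implies CI in $A$ with respect to $A\cup W\cup S$, and hence with respect to $W$.*

*Here (P2) may be replaced by the overlap condition that, for almost all $a$, the law of $(B_a,S)$ is absolutely continuous with respect to that of $(B,S)$.*

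The case $W=\emptyset$ is the sufficiency statement of Fawkes and Evans.

### 3.2 Example use-cases

In these examples, $H,H_1,H_2$ are hidden and each letter denotes one node.

**A confounded mediator.** Take $A\to L\to M$, $A\to M$ and $A\leftarrow H\to L$, and let $S$ be a parent of $A,L,M$. Let $X=\{A,L,M,S\}$, $W=\{A,L,S\}$ and $B=\{A,L\}$. Then $D=K=R=\{M,\hat Y\}$, and the criterion holds. Assumption (Q2) would require observing $H$. For an unconstrained predictor, even the law of $\hat Y_a$ is not identifiable.

**No adjustment set.** Take $A\to L\to M$ and $A\leftarrow H\to M$, with $X=\{L,M\}$, $W=B=\{A,L\}$ and $S=\emptyset$. No observed set satisfies (Q1). Nevertheless, $D=\{A,H,M,\hat Y\}$, $K=R=\{H,M,\hat Y\}$, and the criterion holds. If $A$ is added to the inputs, (C1) fails and the guarantee is lost.

**Adjustment alone is not enough.** Take $A\to S_1\to S_2\to L$ and $S_2\leftarrow H\to M$, with $X=\{L,M\}$, $W=\{L\}$, $B=\{A,L\}$ and $S=\{S_1,S_2\}$. Then (Q1) holds. However, $S_2\in D\cap F\cap N$, so (C1) fails. The second assumption of Corollary 3.3 therefore cannot be dropped.

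**Identifiability is not enough.** Take $A\leftarrow H_1\to S\leftarrow H_2\to M$, with $X=\{A,M\}$, $W=\emptyset$ and $B=\{A\}$. The law of $\hat Y_a$ is identifiable, and (C1)–(C3) hold. But $A\in R$, so the independence does not certify CI.

### 3.3 Measuring counterfactual invariance

Training only makes the dependence small. Quinzan et al. measure the remaining violation by the variance of counterfactuals (VCF), and relate it to their penalty qualitatively and experimentally. Our proof gives an explicit bound. For a bounded measurable map $\varphi$ into a separable Hilbert space, put
$$\mathrm{VCF}_\varphi=\mathbb E_W\Big[\operatorname{var}_{a\sim\mu_A}\mathbb E[\varphi(\hat Y_a)\mid W]\Big],\qquad \delta^2=\mathbb E\big\|\mathbb E[\varphi(\hat Y)\mid T]-\mathbb E[\varphi(\hat Y)\mid S]\big\|^2 .$$

**Theorem 3.4.** *Assume the certification criterion, $S\subseteq X\cup\mathrm{an}(W)$, and (P1). Suppose that $p_v\le\Gamma$ for all $v\in T$, where $\Gamma\ge1$, and that the density of $T$ is at least $q>0$. Then every predictor with inputs $X$ satisfies*
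$$\mathrm{VCF}_\varphi\le 4\,\Gamma^{3|T|}q^{-1}\delta^2 .$$

The penalty of Quinzan et al. is the HSCIC of Park and Muandet (2020). Let $\varphi$ and $\psi$ be the feature maps of $\hat Y$ and $B$, and let $B$ be finite. Then
$$\mathrm{HSCIC}=\Big\|\sum_b\mathbb P(b\mid S)\big(\mathbb E[\varphi(\hat Y)\mid b,S]-\mathbb E[\varphi(\hat Y)\mid S]\big)\otimes\psi(b)\Big\| .$$
Suppose that the Gram matrix of $\psi$ has least eigenvalue $\lambda>0$ and that $\mathbb P(b\mid S)\ge p_{\min}>0$. Expanding the square gives $\mathbb E[\mathrm{HSCIC}^2]\ge\lambda p_{\min}\delta^2$. So $\mathrm{VCF}_\varphi$ is at most a constant times $\mathbb E[\mathrm{HSCIC}^2]$, uniformly over predictors.

## 4 Discussion and future work

Whether a conditional independence certifies CI can be read from the graph and the inputs of the predictor. Recovering the noise is unnecessary, and the counterfactual law of an unconstrained predictor need not be identifiable.

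One case remains open. If $S$ contains a variable that is neither an input nor an ancestor of $W$, the criterion for $W$ is necessary and the criterion for $W\cup S$ is sufficient, but we have no exact characterization. The restriction cannot simply be removed. For $A\to M\to S$ with $X=\{M\}$, $B=\{A\}$ and $W=\emptyset$, the criterion holds. Yet $\hat Y=M=S$, with $M$ a noisy copy of a binary $A$, is not CI.

Our counterexamples use vector-valued nodes, so further implications may hold in restricted parametric families. We have not optimized the constant in Theorem 3.4. Like earlier criteria, ours assumes that the graph is known.

# Appendix

## A Proof of sufficiency and of Theorem 3.4

### A.1 Overview of the proof techniques

We attach a regression function to each set that arises in the computation of a hull. The hull $K$ shows which coordinates of $S$ the regression of $\hat Y$ can depend on. The hull $\langle D\rangle=D$ transfers this information to the regression attached to $D$. That regression governs $\hat Y_a$ given $W$, however the two worlds are coupled outside $D$. This is why injectivity is not needed.

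### A.2 Factorization and pruning

Fix $\varphi$ as in Section 3.3. For a value $t$ of $T$, a subscript $t$ denotes the intervention $T=t$. For $C\subseteq V\cup\{\hat Y\}$, define
$$L_C(t)=\prod_{v\in C\cap T}p_v\big(t_v\mid\mathrm{pa}(v)_t\big),\qquad Q_C(t)=\mathbb E\,L_C(t).$$
If $\hat Y\in C$, define also
$$m_C(t)=\mathbb E[\varphi(\hat Y_t)L_C(t)]\,/\,Q_C(t),$$
with $m_C=0$ where $Q_C\notin(0,\infty)$.

Integrating in reverse topological order shows that $L_C$ has integral one over $t_{C\cap T}$. So $Q_C$ is finite almost everywhere. For $C=V\cup\{\hat Y\}$, the function $L_C$ is the density of $T$ given the noises outside $T$. In that case $Q_C$ is the density of $T$, and $m:=m_C$ satisfies $m(T)=\mathbb E[\varphi(\hat Y)\mid T]$.

Call $C$ *saturated* if $\mathrm{pa}(C)\setminus T\subseteq C$. Then $L_C(t)$, and also $\hat Y_t$ if $\hat Y\in C$, depend only on $t_{\mathrm{fa}(C)\cap T}$ and on the noises of $C\setminus T$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

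**Lemma A.1.** *Let the SCM be positive and let $Z\ni\hat Y$. Then $\langle Z\rangle$ is saturated. Let $k(t)$ be bounded and depend only on coordinates in $Z\cup\mathrm{fa}(\langle Z\rangle)$. If $m=k$ almost everywhere, then $m_{\langle Z\rangle}=k$ almost everywhere. If all $p_v\le\Gamma$, then*
$$\|m_{\langle Z\rangle}-k\|_\mu^2\le\Gamma^{|T|}\|m-k\|_\mu^2 .$$

*Proof.* Consider one step $C\to C'$ in the computation of $\langle Z\rangle$. Assume inductively that $C$ is saturated and that $Q_C>0$ almost everywhere.

In a component step, no link joins $C'$ to $C\setminus C'$. Both sets are therefore saturated, and $L_{C\setminus C'}(t)$ is independent of $(L_{C'}(t),\hat Y_t)$. Hence $Q_C=Q_{C'}Q_{C\setminus C'}$. Almost everywhere, $Q_{C'}>0$ and $m_{C'}=m_C$.

In an ancestral step, no deleted node is a parent of $C'$. So $C'$ is saturated, and $(L_{C'}(t),\hat Y_t)$ does not depend on $t_J$, where $J=(C\setminus C')\cap T$. Integrating in reverse topological order gives $\int L_C\,d\mu_J=L_{C'}$. Thus, almost everywhere,
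$$Q_{C'}=\int Q_C\,d\mu_J>0,\qquad m_{C'}=\int m_C\,\frac{Q_C}{Q_{C'}}\,d\mu_J .$$
Every node of $C$ in $Z\cup\mathrm{fa}(\langle Z\rangle)$ has a directed path inside $C$ to $Z$, so $k$ does not depend on $t_J$. The identity $m_C=k$ therefore passes to $C'$.

If all $p_v\le\Gamma$, then $Q_C/Q_{C'}\le\Gamma^{|J|}$. Jensen's inequality gives $\|m_{C'}-k\|_\mu^2\le\Gamma^{|J|}\|m_C-k\|_\mu^2$. The sets $J$ of different steps are disjoint, which proves the bound. ∎

### A.3 Joining the two worlds

Assume (C1) and fix $a$. For $v\in\mathrm{fa}(D)$, put
$$\tilde v=v\ \text{ if }v\in\mathrm{fa}(D\cap F),\qquad \tilde v=v_a\ \text{ if }v\in\mathrm{fa}(D\cap N).$$
A node in both sets is not a descendant of $A$, so the two definitions agree. Let $\tilde T=(\tilde v)_{v\in\mathrm{fa}(D)\cap T}$.

**Lemma A.2.** *Assume (P1) and (C1)–(C3). For every $a$,*
$$\mathbb E[\varphi(\hat Y_a)\mid W]=\mathbb E[m_D(\tilde T)\mid W].$$
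*If $a$ is drawn from $\mu_A$ independently of the noises, then $\tilde T$ has a density with respect to $\mu_{\mathrm{fa}(D)\cap T}$. If all $p_v\le\Gamma$, this density is at most $\Gamma^{|T|}$.*

*Proof.* By (C3), $D$ is saturated, since a parent outside $T$ could be added to the hull. Since $N\cap A=\emptyset$, each $v\in D$ satisfies
$$\tilde v=f_v\big((\tilde p)_{p\in\mathrm{pa}(v)},U_v\big).\tag{2}$$

Let $\tau=(\tilde v)_{v\in D\cap T}$, and let $U_{\rm out}$ collect the noises outside $D$. Every edge of $\mathcal G^*$ leaving $D$ has its tail in $T$. By induction in topological order, the factual values in $F\setminus D$ and the counterfactual values in $N\setminus D$ are therefore functions of $(\tau,U_{\rm out},a)$. Each of them uses only earlier coordinates of $\tau$. It follows that $\tilde T=\Psi(\tau,U_{\rm out},a)$ for some function $\Psi$. By (C2), $W$ is also a function of $(\tau,U_{\rm out})$.

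Condition on $U_{\rm out}$ and on the noises of $D\setminus T$. By (2), the coordinates of $\tau$ are generated successively, each from its own independent noise. Their joint density is $L_D(\Psi(\tau,U_{\rm out},a))$. Moreover, $\hat Y_a$ equals $\hat Y_t$ evaluated at $t=\Psi(\tau,U_{\rm out},a)$. The function $\Psi$ does not involve the noises of $D\setminus T$, so integrating them out gives
$$\mathbb E[\varphi(\hat Y_a)\mid\tau,U_{\rm out}]=m_D(\tilde T).$$
Conditioning on $W$ proves the first claim.

Now let $a$ be random, and take $v\in\mathrm{fa}(D)\cap T$. Condition on the noises and intervention coordinates of all earlier nodes. Then $\tilde v$ either is the coordinate $a_v$, with law $\mu_v$, or has a density of the form $p_v(\cdot\mid x)$. The chain rule proves the remaining claims. ∎

### A.4 Proof of sufficiency in Theorem 3.2

We first show that $K\subseteq D$. By (C4), $R\subseteq N$. A node of $K\setminus R$ has a directed path inside $K$ to some $s\in S\setminus R$. An input that lies in $K$ belongs to $R$, so $s\notin X$. The restriction on $S$ gives $s\in F$, and hence $K\setminus R\subseteq F$.

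A link inside $K$ with head in $R$ has its tail in $R$, so it lies in $\mathcal G[N]$. Any other link inside $K$ has its head in $F$, so it lies in $\mathcal G[F]$. Thus $K\subseteq D$.

Put $S_0=S\cap\mathrm{fa}(K)\subseteq\mathrm{fa}(D)$. Each $s\in S_0$ either lies in $\mathrm{fa}(K\setminus R)\subseteq\mathrm{fa}(D\cap F)$, or lies in $\mathrm{fa}(R)$ and is a non-descendant of $A$ by (C4). In both cases,
$$\tilde s=s.\tag{3}$$

Let $k(S)=\mathbb E[\varphi(\hat Y)\mid S]$. Let $k_0$ be the $\mu$-average of $k$ over the coordinates outside $\mathrm{fa}(K)$. It is a function of $S_0$.

The independence and (P2) give $m=k$ almost everywhere. Lemma A.1 with $Z=S\cup\{\hat Y\}$ gives $k=m_K$. Since $m_K$ depends only on coordinates in $\mathrm{fa}(K)$, we get $k=k_0$ almost everywhere. Lemma A.1 with $Z=D$, together with (C3), now gives $m_D=k_0$ almost everywhere.

By Lemma A.2, Fubini's theorem and (3), for almost all $a$,
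$$\mathbb E[\varphi(\hat Y_a)\mid W]=\mathbb E[k_0(S_0)\mid W]=\mathbb E[k(S)\mid W].$$
Applying this to a countable measure-determining family of indicators $\varphi$ proves (1), and hence CI. The assumption $\hat Y\in\mathrm{de}(A)$ was not used. ∎

### A.5 Proof of Theorem 3.4

Keep $k$ and $k_0$ as above, and let $n=|T|$. We have $\|m-k\|_\mu^2\le\delta^2/q$. The function $k_0$ is the orthogonal projection of $k$ onto the functions of $\mathrm{fa}(K)\cap T$. By Lemma A.1,
$$\|k-k_0\|_\mu^2\le\|k-m_K\|_\mu^2\le\Gamma^n\delta^2/q .$$
The triangle inequality gives $\|m-k_0\|_\mu^2\le4\Gamma^n\delta^2/q$. A second application of Lemma A.1 gives $\|m_D-k_0\|_\mu^2\le4\Gamma^{2n}\delta^2/q$. By Lemma A.2, (3) and Jensen's inequality,
$$\mathbb E_{a,W}\big\|\mathbb E[\varphi(\hat Y_a)\mid W]-\mathbb E[k_0(S_0)\mid W]\big\|^2\le\Gamma^n\|m_D-k_0\|_\mu^2\le4\Gamma^{3n}\delta^2/q .$$
The subtracted term does not depend on $a$, so the left side is at least $\mathrm{VCF}_\varphi$. ∎

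## B Proof of necessity

We use finite models when one of (C1)–(C3) fails, and Gaussian models when (C4) fails. Parities along spanning trees go back to Shpitser and Pearl (2006). Expansions around the uniform law are used by Evans (2018), and related Gaussian tree constructions by Drton et al. (2011). Non-identifiability proofs compare two models. Here we need a single positive model in which an independence holds exactly.

### B.1 Sign models

In a *sign model*, each node is a finite vector with entries in $\{\pm1\}$. Each entry equals its own independent, nondegenerate noise sign times a sign-valued function of the parents and of earlier entries of the same node. Every configuration then has positive probability, and every mechanism is bijective in its noise. Unused nodes carry one independent fair sign.

To *relay* a sign along a directed path, give each subsequent node a new entry, equal to the previous one times a fresh noise of mean $1/2$. A path of length zero adds nothing.

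**Lemma B.1.** *Let $\hat Y\in\mathrm{de}(A)$. Suppose that a sign model has an integer-valued function $h$, a function $g$ and a value $a$ with*
$$\mathbb E[h(X)\mid T]=0,\qquad\mathbb E[h(X_a)g(W)]\ne0.\tag{4}$$
*Then some sign model has a deterministic binary predictor that is independent of $T$ and is not CI.*

*Proof.* Choose a proper causal path from $A$ to $\hat Y$. Add a fair sign $\alpha$ at its first node and relay it to the last node before $\hat Y$, obtaining $\beta$. The new entries are independent of the old ones, so $\mathbb E[h\beta\mid T]=0$. Under the intervention $(a,\alpha=\pm1)$, the expectation $\mathbb E[(h\beta)_a\,g(W)]$ takes two opposite nonzero values.

Some input lies outside $T$, since otherwise (4) and full support would be contradictory. Add fair signs to that input to encode a uniform variable $\omega\in\{1,\dots,2^\ell\}$, where $2^{\ell-1}>\max|h|$. Put
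$$\hat Y=\mathbb 1\{\omega\le2^{\ell-1}+h\beta\}.$$
Averaging over $\omega$ turns $\hat Y$ into $\frac12+2^{-\ell}h\beta$. Hence $\mathbb P(\hat Y=1\mid T)=\frac12$, while $\mathbb E[\hat Y_a\,g(W)]$ depends on the intervention. If $\omega$ is stored in $A$, the same conclusion follows by averaging over its assigned value. ∎

Below we draw $a$ uniformly and independently of the noises. It suffices to verify (4) for this random $a$.

A *signal at* $v\in\mathrm{de}(A)$ is the end $\sigma$ of a relay that starts from a new fair sign in $A$ and reaches $v$ without meeting $A$ again. Then $\sigma$ and $\sigma_a$ are independent fair signs.

### B.2 The basic construction

Let $\varepsilon=1/4$ and $D'=D\setminus\{\hat Y\}$. Choose a spanning tree of $D$ consisting of links of $\mathcal G^*$. For each tree edge, store a fair sign, called its *mask*, at the tail. No mask is stored in $T$.

Let $\pi_v$ be the product of the masks of the tree edges at $v$. Each mask occurs twice, so $\prod_{v\in D}\pi_v=1$. Give each $v\in D'$ an entry $\theta_v=\xi_v\pi_v$, where $\xi_v$ is a noise of mean $\varepsilon$. Put $\Theta=\prod_{v\in D'}\theta_v$.

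**Observational law.** Relative to the uniform law, the masks and $\theta$ have density $\prod_{v\in D'}(1+\varepsilon\theta_v\pi_v)$. Because the tree is connected,
$$\mathbb E\prod_{v\in J}\pi_v=0\quad\text{for }J\subseteq D,\text{ unless }J=\emptyset\text{ or }J=D.\tag{5}$$
Expanding the density shows that $\theta$ is uniform and that
$$\mathbb E[\pi_{\hat Y}\mid\theta]=\varepsilon^{|D'|}\Theta.\tag{6}$$

**Reading the two worlds.** We *read* a node of $D\cap F$ in the factual world, and a node of $D\setminus F$, including $\hat Y$, in the counterfactual world. In this appendix a tilde denotes the value read.

Every node reads the factual values of its masks. A mask stored outside $A$ is unaffected by the intervention. A mask stored in $A$ belongs to an edge of $\mathcal G[F]$, and both ends of that edge are read factually.

For $v\in D'\cap F$, relay $\theta_v$ along a shortest directed path to $W$. Let $g(W)$ be the product of the resulting signs. For $v\in D'\setminus F$, relay $\theta_v$ inside $N$ to an input. Let $r(X)$ be the product of those signs.

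We take $h=h_0r$, where $h_0$ is a function of the inputs that involves none of these relays. Then, for some $c>0$,
$$\mathbb E[h(X_a)g(W)]=c\,\mathbb E[\tilde h_0\tilde\Theta].\tag{7}$$
The entries of $T$ and $r$ are functions of $\theta$, the entries of any signal, and independent noises. For the first part of (4), it therefore suffices that $h_0$ has mean zero given $\theta$ and the signal entries.

### B.3 Failure of (C2)

Let $w\in(D\cap W)\setminus T$ and take $h_0=\pi_{\hat Y}$. The relay of $\theta_w$ has length zero, so neither $T$ nor $r$ involves $\theta_w$. Averaging (6) over $\theta_w$ gives $\mathbb E[h\mid T]=0$. The right side of (7) is $c\,\varepsilon^{|D'|}\neq0$. Thus (4) holds.

### B.4 Failure of (C1) at a node needed in both worlds

Suppose that some $d\in D\cap F\cap N$ is a descendant of $A$. Add a signal $\sigma$ at $d$, and let $b=\mathbb 1\{\sigma=-1\}$. Redefine
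$$\theta_d=\xi_d\,\pi_d^{\,b},$$
where $\xi_d$ is now fair. Besides relaying $\theta_d$ to $W$, relay it inside $N$ to an input and include the result in $r$. Take $h_0=\pi_{\hat Y}$.

Observationally, $\theta_d$ is independent of the masks, the signal and the other $\theta_v$. The joint law of the masks and the other $\theta_v$ is unchanged. Averaging (6) over its $d$-th coordinate therefore gives $\mathbb E[h\mid T]=0$.

Across the two worlds, $\xi_d$ occurs twice and cancels. Using $\prod_{v\in D\setminus\{d\}}\pi_v=\pi_d$, we get, for some $c'>0$,
$$\mathbb E[h(X_a)g(W)]=c'\,\mathbb E\big[\pi_d^{\,1+b}\,(\pi_d)_a^{\,b_a}\big].$$
The pair $(b,b_a)$ is uniform on $\{0,1\}^2$ and independent of the masks in both worlds. For each of its values, the integrand is a monomial in independent fair signs, so it has mean $0$ or $1$. For $(b,b_a)=(1,0)$ the mean is $1$. Thus (4) holds.

### B.5 The remaining failures of (C1), and failure of (C3)

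We add a second set of masks whose observational effect cancels that of the first. The construction uses a set $C\supseteq D$, a spanning tree of links on $C$, and signs $\chi_v$ for $v\in C$.

**Case I: (C1) fails and B.4 does not apply.** There are $d_1\in D\cap F$, $d_2\in D\cap N$ and $u\in\mathrm{fa}(d_1)\cap\mathrm{fa}(d_2)\cap\mathrm{de}(A)$. Since $d_2\in\mathrm{de}(A)$ and B.4 does not apply, $d_2\notin F$. Take $C=D$ with the same tree, and add a signal $\sigma$ at $u$. Put $\chi_{d_1}=\chi_{d_2}=\sigma$, and $\chi_v=1$ otherwise.

**Case II: (C3) fails.** Take $C=\langle D\rangle\supsetneq D$ with any spanning tree of links. The *successor* of $u\in C\setminus D$ is the next node on a chosen shortest directed path inside $C$ to $D$. Each such $u$ receives an entry $\theta_u$, defined below. Let $\chi_v$ be the product of the $\theta_u$ over all $u$ with successor $v$.

In both cases,
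$$\prod_{v\in C}\chi_v=\prod_{u\in C\setminus D}\theta_u.\tag{8}$$

Store a new independent mask at the tail of each edge of the second tree. Let $\pi'_v$ be $\chi_v$ times the product of the new masks on the edges at $v$. Define $\theta$ as follows.

- For $v\in C\setminus D$, let $\theta_v$ be $\pi'_v$ times a noise of mean $\varepsilon$.
- For $v\in D'$, let a fresh fair *selector* choose between $\pi_v$ and $\pi'_v$. Let $\theta_v$ be the chosen sign times a noise of mean $2\varepsilon$. Store the selector at the tail of an edge of the first tree at $v$, hence outside $T$.

Put $\pi_v=0$ for $v\notin D$. Average over the selectors and condition on the signal entries, if there are any. The masks and $\theta$ then have density
$$\prod_{v\in C\setminus\{\hat Y\}}\big(1+\varepsilon\theta_v\pi_v+\varepsilon\theta_v\pi'_v\big).\tag{9}$$

**Observational law.** Multiply (9) by $1$, $\pi_{\hat Y}$ or $\pi'_{\hat Y}$, expand, and average over both sets of masks. As in (5), a term survives only if the nodes contributing a factor $\pi$ form $\emptyset$ or $D$, and those contributing a factor $\pi'$ form $\emptyset$ or $C$. The node $\hat Y$ contributes only through the multiplier, so exactly one term survives each time.

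Hence $\theta$ is uniform given the signal entries, and by (8),
$$\mathbb E[\pi_{\hat Y}\mid\theta,\text{signal}]=\varepsilon^{|D|-1}\Theta,\qquad\mathbb E[\pi'_{\hat Y}\mid\theta,\text{signal}]=\varepsilon^{|C|-1}\Theta .$$
The integer-valued function
$$h_0=\pi_{\hat Y}-4^{|C\setminus D|}\,\pi'_{\hat Y}$$
therefore gives $\mathbb E[h\mid T]=0$. By (7), it remains to prove
$$\mathbb E[\tilde\pi_{\hat Y}\tilde\Theta]=\varepsilon^{|D|-1},\qquad\mathbb E[\tilde\pi'_{\hat Y}\tilde\Theta]=0.\tag{10}$$

**Proof of (10) in Case I.** Given $(\sigma,\sigma_a)$, the values read have density (9), with $\chi_{d_1}=\sigma$ and $\chi_{d_2}=\sigma_a$. The same expansion gives the first identity. It gives $\varepsilon^{|D|-1}\mathbb E[\sigma\sigma_a]=0$ for the second expectation.

**Proof of (10) in Case II.** Read each node of $C\setminus D$ in the same world as its successor. At least one of the following holds:

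- **(a)** a node of $C\cap A$ is read counterfactually;
- **(b)** an edge of the second tree has its tail in $A$, and its head is read counterfactually.

Suppose that neither holds. Following successors shows that the nodes read factually lie in $F$, and that those read counterfactually lie in $N$. An edge of the second tree then lies in $\mathcal G[F]$ if its head is read factually, and in $\mathcal G[N]$ otherwise. This gives $C\subseteq D$, a contradiction.

The values read have density (9) with two changes. A node as in (a) lies outside $D$, since $D\cap A\subseteq F$. Its $\tilde\theta_v$ is an independent fair sign, so its factor becomes $1$. The head of an edge as in (b) sees an independent fair sign in place of that edge's second mask.

The first masks are unaffected, and each mask or replacement still occurs only at the ends of its own edge. So the nodes contributing $\pi'$ to a surviving term again form $\emptyset$ or $C$. If (a) holds, they cannot form $C$, because one factor is missing. If only (b) holds, they cannot form $C$ either, because the two ends of some edge see independent masks.

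Thus no term survives with multiplier $\tilde\pi'_{\hat Y}$, and the surviving term with multiplier $\tilde\pi_{\hat Y}$ is unchanged. This proves (10).

By Lemma B.1, Sections B.3–B.5 give a counterexample whenever one of (C1)–(C3) fails.

### B.6 Failure of (C4)

Choose a spanning tree of links on $K$, and store an independent standard normal mask $z_e$ at the tail of each edge $e$. For $v\in K$, put
$$\zeta_v=\sum_{e\text{ with head }v}z_e-\sum_{e\text{ with tail }v}z_e .$$
Then $\sum_{v\in K}\zeta_v=0$. Let $K'=K\setminus\{\hat Y\}$. The vector $(\zeta_v)_{v\in K'}$ has nonsingular covariance, because the reduced incidence matrix of a tree is invertible.

For $v\in K'$, let $\rho_v=\zeta_v+\eta\,\xi_v$, with independent standard normal $\xi_v$. Write
$$\mathbb E[\zeta_{\hat Y}\mid\rho]=-\sum_{v\in K'}c_v\rho_v .$$
At $\eta=0$ all $c_v$ equal $1$. By continuity, we can fix $\eta>0$ with all $c_v\ne0$. The Gaussian residual $\Delta=\zeta_{\hat Y}+\sum_{v\in K'}c_v\rho_v$ is independent of $\rho$.

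Assign successors along shortest directed paths inside $K$. For nodes of $R\setminus\{\hat Y\}$, use paths to $\hat Y$. For nodes of $K\setminus(R\cup S)$, use paths to $S$; these avoid $R$. The nodes without a successor are $\hat Y$ and those of $E=(S\cap K)\setminus R$. Give each $v\in K'$ a coordinate $\theta_v$, and define the predictor, by
$$\theta_v=c_v\rho_v+\sum_{u:\,\mathrm{suc}(u)=v}\theta_u,\qquad\hat Y=\zeta_{\hat Y}+\sum_{u:\,\mathrm{suc}(u)=\hat Y}\theta_u .$$
Unused nodes are independent standard normals. Summing along successors gives
$$\hat Y=\Delta-\sum_{v\in E}\theta_v.\tag{11}$$
No mask is stored in $T$, so $\Delta$ is independent of $T$. Since $E\subseteq S$, we obtain $\hat Y\perp\!\!\!\perp B\mid S$.

Suppose first that $R\cap A\ne\emptyset$. Choose a node of $R\cap A$ whose chain of successors contains no further node of $A$. Its assigned $\theta$-coordinate enters $\hat Y_a$ with coefficient one.

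Otherwise, there are $d\in R$ and $s\in\mathrm{fa}(d)\cap S\cap\mathrm{de}(A)$. Choose a directed path from $A$ to $s$ that meets $A$ only at its first node. Give that node a new standard normal coordinate. Give each subsequent node the previous coordinate plus an independent standard normal.

Let $\sigma$ be the resulting coordinate at $s$. Add $\sigma$ to the equation of $\theta_d$, or to that of $\hat Y$ if $d=\hat Y$. This adds $\sigma$ to the right side of (11). Since $\sigma$ is a function of $S$, the independence still holds. The assigned initial coordinate of the path enters $\hat Y_a$ with coefficient one.

In both cases $\mathbb E\hat Y_a$ is a nonconstant linear function of $a$, so $\hat Y$ is not CI with respect to any context. Given its parents, each node of $V$ is an invertible affine function of its Gaussian noise, because $c_v\eta\ne0$. The model therefore has bijective mechanisms and a strictly positive density. This completes the proof of Theorem 3.2. ∎

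## C Proof of Corollary 3.3

Let $Z=A\cup W$, so that $T=Z\cup S$. We verify the criterion for the context $T$. Thus $F=\mathrm{an}(T)$, and both (C2) and the restriction on $S$ hold. Let $P$ be as in the definition of a valid adjustment set.

**Step 1: (C3) holds and $K\subseteq D$.** The set $F\cup N=\mathrm{an}(T\cup\{\hat Y\})$ is closed under parents. Since $A\subseteq T$, every link inside it belongs to $\mathcal G^*$. Both $\langle D\rangle$ and $K$ are linked subsets of $F\cup N$ containing $\hat Y$, so both lie in $D$.

**Step 2: $P\cap F=\emptyset$.** Otherwise, follow a directed path from $P$ to its first node $z$ in $T$. The first adjustment condition forces $z\in Z$. Let $p$ be the last node of this path in $P$. Then $z\leftarrow\dots\leftarrow p\to\dots\to\hat Y$, with the second part inside $P$, is a proper non-causal path. It has no collider and no interior node in $S$, which contradicts the second adjustment condition.

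**Step 3: $\mathrm{fa}(D\cap F)\cap Z=\emptyset$.** Delete the edges from $Z$ to $P$. The result $\mathcal G'$ is the proper back-door graph of van der Zander et al. (2019). Every proper path from $Z$ to $\hat Y$ in $\mathcal G'$ is non-causal, and so it is blocked by $S\setminus Z$. Every path from $Z$ ends in a proper one, so $S\setminus Z$ d-separates $Z$ from $\hat Y$ in $\mathcal G'$.

For three disjoint sets, d-separation is equivalent to separation in the moral graph of their ancestors (Lauritzen et al., 1990). The deleted edges have tails in $T$, so the ancestral set here is still $F\cup N$, and no link has been deleted.

In this moral graph, $D\setminus T$ is connected. Indeed, an interior node of $T$ on a path of links is a common child of its two neighbours, which lie outside $T$. Since $D\setminus T$ contains $\hat Y$ and avoids $S$, no node of $Z$ is adjacent to it.

Let $d\in D\cap F$. By Step 2 its incoming edges survive, so $\mathrm{fa}(d)$ is a clique of the moral graph. This clique meets $D\setminus T$, either in $d$ or in the tail of a link into $d$. It therefore contains no node of $Z$.

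**Step 4: (C4) and (C1) hold.** Since $A\subseteq Z\subseteq F$, Step 3 gives $D\cap A=\emptyset$. By Step 1, $R\cap A=\emptyset$ and $R\subseteq D\cap N$. Every $v\in\mathrm{fa}(D\cap N)\cap\mathrm{de}(A)$ lies on a proper causal path from $A$ to $\hat Y$, so $v\notin S$. This proves (C4).

Suppose that such a $v$ also lies in $\mathrm{fa}(D\cap F)$. By Step 3, $v\notin Z$. Hence $v\notin T$, and so $v\in D\cap F$. Its predecessor on the causal path then lies in $\mathrm{fa}(D\cap F)$ and outside $S$. Repeating the argument reaches the first node of the path, which lies in $A\subseteq Z$. This contradicts Step 3 and proves (C1). The main claim now follows from Section A.4.

**Overlap in place of (P2).** The set $F\cup N$ is saturated and contains $T$, and $D$ is its linked component containing $\hat Y$. The factorization in the component step of Lemma A.1 gives $m_D=m$ wherever the density of $T$ is positive and finite. By the independence, $m_D(B,S)=k(S)$ almost surely.

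By Steps 3 and 4, the vector $\tilde T$ of Section A.3 agrees with $(B_a,S)$ on $\mathrm{fa}(D)\cap T$. The overlap condition therefore gives $m_D(\tilde T)=k(S)$ almost surely. Lemma A.2, which does not use (P2), yields CI.

**(Q1) and (Q2) imply the second assumption.** Suppose that $s\in S$ lies on a proper causal path from $A$ to $\hat Y$. Under the convention of Section 2.2, $s\notin Z$, because $s\in\mathrm{de}(A)$. The rest of the path avoids $A$, and by (Q2) it cannot enter $W\setminus A$ from outside $Z$. The segment starting at the last node of $Z$ before $s$ is therefore a proper causal path from $Z$ to $\hat Y$. Hence $s\in P$, which contradicts (Q1). ∎
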